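# One Peer Is Provably Optimal on Exponential Graphs: Θ(√log n) Rounds per Training Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential graphs, in which node $i$ sends to $i+1,i+2,i+4,\dots$, are standard topologies for decentralized training. Their static and one-peer versions both reduce the consensus error by a constant factor in $O(\log n)$ rounds. Because the links are directed, Chebyshev acceleration does not apply, and it has been unclear how far this cost can be reduced.

This paper determines the optimal cost for every network size $n$. We construct a protocol that halves the consensus error in $O(\sqrt{\log n})$ rounds, with each node sending at most one vector over one exponential link per round. No protocol is faster in order, even with all links active and unlimited messages. The two usual designs fall short: every algorithm on the one-peer exponential graph needs $\Omega(\log n)$ rounds, and the best polynomial acceleration of the static weight matrix needs $\Theta((\log n)^{0.6257\ldots})$. For smooth non-convex training with heterogeneous data and moderate noise, the optimal number of rounds is $\Theta(\sqrt{\log n}\,L\Delta/\epsilon^2)$ over exponential links, against $\Theta(\log n\cdot L\Delta/\epsilon^2)$ over the usual one-peer graph.

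## 1 Introduction

Decentralized training replaces global averaging with exchanges between neighbors. Its communication cost has two factors: the **peers per round** that a node contacts, and the **halving time**, which is the number of rounds needed to halve the disagreement between nodes.

Ying et al. [1] showed that exponential graphs keep both factors small. Let $\tau=\lceil\log_2 n\rceil$. The static graph has $\tau$ peers and, for even $n$, spectral gap $2/(1+\tau)$. The one-peer graph averages exactly in $\tau$ rounds when $n=2^\tau$. They obtained the same convergence bound for decentralized momentum SGD (DmSGD) on both graphs, and recommended the one-peer version.

That comparison concerns upper bounds for one algorithm. It leaves open what the best algorithm can achieve on these links, and whether one peer is then still enough. We find that one peer is enough, provided that different nodes use different hop lengths in the same round. We call such a schedule **staggered**. The usual schedule, with one common hop length per round, is called **lockstep**.

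**Table 1.** Halving time over exponential links. The first column, and the lockstep upper bound for $n=2^\tau$, follow from [1].

| Schedule | Static | Static | Static | Lockstep | **Staggered** |
|---|---|---|---|---|---|
| Method | plain gossip | best polynomial | best protocol | best protocol | **best protocol** |
| Peers per round | $\tau$ | $\tau$ | $\tau$ | $1$ | $1$ |
| Halving time | $\Theta(\tau)$ | $\Theta(\tau^{0.6257\ldots})$ | $\Theta(\sqrt\tau)$ | $\Theta(\tau)$ | $\Theta(\sqrt\tau)$ |

Our contributions do not require $n$ to be a power of two.

- We construct a one-peer protocol with halving time $O(\sqrt\tau)$ and $O(1)$ stored vectors per node. To our knowledge, the best earlier bound over these links was $O(\tau)$, with any number of peers.
- We prove a lower bound of $\Omega(\sqrt\tau)$ for all schedules and of $\Omega(\tau)$ for all lockstep schedules.
- We describe the spectrum of the static weight matrix near $1$. This determines how much momentum can gain with that matrix.
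- We obtain matching upper and lower bounds for non-convex training when the noise is moderate.

## 2 Revisit Exponential Graphs and Related Works

**Problem.** The nodes $i\in\mathbb Z_n$ minimize $f(x)=\frac1n\sum_i f_i(x)$, starting from $x=0$. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

**Network topology and schedules.** The links are $i\to i+2^t \pmod n$ for $0\le t<\tau$. The opposite orientation is equivalent under $i\mapsto-i$. A schedule activates a set of links in each round, independently of the data.

- The *static* schedule activates all links.
- A *one-peer* schedule activates at most one outgoing and one incoming link at each node.
- A *lockstep* schedule activates the links of a single length $2^{t_k}$ in round $k$. The cyclic, reshuffled and uniformly sampled schedules of [1] are all lockstep.

Let $S$ be the cyclic shift and $J=\frac1n\mathbf 1\mathbf 1^T$. The static weight matrix is
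$$W^{\exp}=\frac1{\tau+1}\Big(I+\sum_{t<\tau}S^{2^t}\Big).$$

**Halving time.** A real matrix $M$ is *halving* if
$$M\mathbf 1=\mathbf 1,\qquad \mathbf 1^TM=\mathbf 1^T,\qquad \|M-J\|_2\le\tfrac12 .$$
Negative entries are allowed, as in Chebyshev acceleration. Such a matrix satisfies $\|M^r-J\|_2\le2^{-r}$. In a *linear protocol*, nodes follow a deterministic schedule and store or send linear combinations of the vectors they hold. The halving time is the least number of rounds in which such a protocol applies a halving matrix.

**Assumptions.**

**A.1** [Smoothness] Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**A.2** [Gradient noise] Each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$.

**A.3** [Data heterogeneity] $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le b^2$ for all $x$.

All unspecified constants are absolute.

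### 2.1 Related Works

**Exponential graphs and exact averaging.** The lockstep schedule is due to Assran et al. [2] and was analyzed in [1]. Using other links, exact averaging for arbitrary $n$ takes at most $2\log_2n+2$ rounds with the Base-2 graph [3], and $\tau$ rounds with an auxiliary variable [4]. Gradient tracking over finite-time averaging sequences is studied in [5]. All these guarantees use windows of order $\log n$.

**Optimal decentralized complexity.** For symmetric weights with spectral gap $1-\rho$, the optimal network factor is $(1-\rho)^{-1/2}$ up to logarithms [6, 7, 8]. It becomes $(1-\rho)^{-1}$ for time-varying [9] and directed [10] networks. These lower bounds select a worst-case network, so they do not determine the complexity on exponential graphs. We follow their method of dividing a chain function [11] between two distant sets of nodes. We also use a smooth cutoff in the spirit of [12].

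**Quantum walks and message passing.** Our protocol runs, on ordinary real vectors, a version of Grover's search [13] in the coined-walk form that Ambainis, Kempe and Rivosh gave for tori [14]. Its analysis by a low-energy flow follows an idea of Belovs [15]. Assigning different hop lengths to the members of a small group goes back to cube-connected cycles [16]. Per-edge messages are known to accelerate consensus on undirected graphs [17]. The difficulty here is that a link has, in general, no short return path.

**Polynomial acceleration.** The dependence of polynomial approximation rates on corner angles is classical [18, 19]. Passing from a discrete set to a continuum by a Markov inequality is the method of Nisan and Szegedy [20]. The angle that we find is the corner angle of the set of averages of the doubling map, which was studied by Bousch [21].

**Note.** This paper concerns exponential links. If arbitrary links are available, EquiTopo graphs have a consensus rate independent of $n$ [22]. Our lower bounds show that exponential graphs cannot match this rate under any linear protocol.

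## 3 Polynomial Acceleration of the Static Exponential Graph

Heavy-ball and Chebyshev gossip apply a polynomial in the weight matrix. For a symmetric matrix with gap of order $1/\tau$, degree $O(\sqrt\tau)$ would suffice. The eigenvalues of $W^{\exp}$ are complex, however, and they fill a corner near $1$. Define
$$c_\star=\sum_{k\ge1}\big(1-e^{2\pi\mathrm i/2^k}\big)\approx3.3946-2.4810\,\mathrm i,\qquad \varphi=|\arg c_\star|,\qquad \alpha=\frac{\pi}{2(\pi-\varphi)}\approx0.6257 .$$

**Proposition 1** (Best polynomial). *The least degree of a polynomial $p$ for which $p(W^{\exp})$ is halving is $\Theta(\tau^\alpha)$.* (Proof is in Appendix A.)

**Remark 1.** The lower bound covers every linear recursion that communicates through $W^{\exp}$ with scalar coefficients common to all nodes, whatever its memory or time dependence. To reach $\sqrt\tau$, we will send different information over different links.

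## 4 A One-Peer Schedule Achieves the Optimal Halving Time

**Groups and hop lengths.** Suppose $n\ge512$, and put $a=\lfloor\log_2n\rfloor$ and $N=2^a$. Let $s$ be the least integer with $8^s\ge a$, and set
$$q=2^s,\qquad K=q^3<8a,\qquad m=a-3s\ge1 .$$
Write each $i\in[0,N)$ as
$$i=y+2^m(h_1+qh_2+q^2h_3),\qquad y\in\mathbb Z_{2^m},\quad h\in\mathbb Z_q^3 .$$
The nodes with a common $y$ form a *group*, which we view as a three-dimensional torus. Fix a surjection $t:\mathbb Z_q^3\to\{0,\dots,m-1\}$. Member $h$ of each group is responsible for the hop length $2^{t(h)}$.

Each node has seven registers $\psi(y,h,c)$, indexed by $c\in\{0,\pm e_1,\pm e_2,\pm e_3\}$.

> **Algorithm 1** (Staggered averaging on $N$ nodes). Let $R=\lceil16\sqrt{21K}\,\rceil$.
>
> 1. Average exactly within each group. Copy the result into all seven registers, and call this state $\psi^{(0)}$.
> 2. For $k=1,\dots,R-1$, obtain $\psi^{(k)}$ by two operations.
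>    - *Transport.* For $c\ne0$, move the content of $(y,h,c)$ to $(y,h+c,-c)$. Move the content of $(y,h,0)$ to $(y+2^{t(h)},h,0)$.
>    - *Reflect.* At each node, replace every register by twice the mean of the seven registers minus itself.
> 3. Each node forms $\frac1{7R}\sum_{k<R}\sum_c\psi^{(k)}(y,h,c)$. Average these values exactly within each group.

Some of these moves go against the direction of the links. We simulate a backward move by letting one vector wait while all the others advance. Each register needs only one backward hop length, so this costs a constant factor. The remaining $n-N$ nodes are included by pairwise averaging.

**Theorem 1** (Staggered averaging). *For every $n\ge2$, a linear protocol with a one-peer schedule applies a halving matrix in $O(\sqrt\tau)$ rounds. Each message is one vector, and each node stores $O(1)$ vectors.* (Proof is in Appendix B.)

**Remark 2.** On $\mathbb Z_{2^m}$, every nonconstant Fourier mode is negated by some hop. This is the fact behind the spectral gap computation in [1]. Our analysis uses only that hop and needs no information about the phases of the other hops. This is why it survives the loss of symmetry.

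**Remark 3.** The constant in Theorem 1 is large. For $n=2^\tau$ with all links active, a simpler protocol has a small constant. Keep one register per outgoing link, alternate transport and reflection, and average over registers and time. Then $\lceil2\sqrt\tau\rceil-1$ rounds suffice (Appendix B.1).

**Theorem 2** (Limits of averaging). *The halving time is $\Omega(\sqrt\tau)$ for every schedule, even with unlimited message size. Over lockstep schedules it is $\Theta(\tau)$, and the cyclic schedule attains this order for every $n$.* (Proof is in Appendix C.)

## 5 Optimal Training Complexity with Exponential Graphs

**Lower bounds.** An algorithm is *zero-respecting* if every vector that a node queries, stores or sends is supported on coordinates already seen in its gradients or received messages. The output may use any coordinate seen by any node. This class contains DmSGD, gradient tracking and their accelerated variants. For the lower bound we allow unlimited messages and gradient evaluations in each round.

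**Theorem 3.** *There are constants $c,C>0$ with the following property. Let $\tau\ge12$, $L\Delta\ge C\epsilon^2$ and $b\ge C\epsilon$. Consider either*

1. *the static schedule and $T\le c\sqrt\tau\,L\Delta/\epsilon^2$, or*
2. *a deterministic or random lockstep schedule and $T\le c\,\tau L\Delta/\epsilon^2$.*

*Then there is a problem satisfying A.1–A.3, with exact gradients, on which every zero-respecting algorithm has $\mathbb E\|\nabla f(\hat x)\|^2>\epsilon^2$ after $T$ rounds.* (Proof is in Appendix D.1.)

**Upper bounds.** We insert a halving protocol into gradient tracking with repeated gossip, a standard reduction [7, 10]. We include its proof because our matrices are nonsymmetric and may have negative entries.

**Proposition 2.** *Suppose A.1–A.3 hold, $L\Delta\ge\epsilon^2$, and a halving matrix can be applied in $D$ rounds. With at most one stochastic gradient per node per round, accuracy $\epsilon$ is reached in*
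$$O\left(\frac{L\Delta\sigma^2}{n\epsilon^4}+\frac{DL\Delta}{\epsilon^2}\log\Big(2+\frac{\sigma^2}{D\epsilon^2}\Big)+D\log\Big(2+\frac b\epsilon\Big)\right)$$
*rounds.* (Proof is in Appendix D.2.)

Taking $D=\Theta(\sqrt\tau)$ or $D=\tau$ gives the following.

**Corollary 1.** *Under the conditions on $\tau$, $L\Delta$ and $b$ in Theorem 3, suppose also that $\sigma^2\le\sqrt\tau\,\epsilon^2$ and $\log(b/\epsilon)\le L\Delta/\epsilon^2$. The optimal number of rounds for zero-respecting algorithms is*

- *$\Theta(\sqrt{\log n}\,L\Delta/\epsilon^2)$ with the static schedule, and also with the best one-peer schedule;*
- *$\Theta(\log n\cdot L\Delta/\epsilon^2)$ with the best lockstep schedule.*

**Remark 4.** The two graphs of [1] therefore differ by a factor of order $\sqrt{\log n}$ when each is used optimally. Staggering removes this factor without adding peers.

## 6 Conclusion and Future Works

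The optimal halving time over exponential links is $\Theta(\sqrt{\log n})$, and one peer per round attains it. Neither lockstep schedules nor polynomials in the static weight matrix do.

These results are asymptotic. We report no experiments and claim no speedup at current cluster sizes. Proposition 2 also loses a logarithm when the noise is large, and exact averaging may then be preferable. Two questions remain: the optimal number of rounds for a consensus error between $1/2$ and $0$, and the design of a staggered protocol with small constants.

## References

[1] B. Ying, K. Yuan, Y. Chen, H. Hu, P. Pan, W. Yin. Exponential graph is provably efficient for decentralized deep training. NeurIPS, 2021.

[2] M. Assran, N. Loizou, N. Ballas, M. Rabbat. Stochastic gradient push for distributed deep learning. ICML, 2019.

[3] Y. Takezawa, R. Sato, H. Bao, K. Niwa, M. Yamada. Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence. NeurIPS, 2023.

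[4] L. Ding, K. Jin, B. Ying, K. Yuan, W. Yin. DSGD-CECA: Decentralized SGD with communication-optimal exact consensus algorithm. ICML, 2023.

[5] E. D. H. Nguyen, X. Jiang, B. Ying, C. A. Uribe. On graphs with finite-time consensus and their use in gradient tracking. arXiv:2311.01317.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[7] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

[8] K. Yuan et al. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. NeurIPS, 2022.

[9] X. Huang, K. Yuan. Optimal complexity in non-convex decentralized learning over time-varying networks. Preprint, 2022.

[10] L. Liang, X. Huang, R. Xin, K. Yuan. Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm. arXiv:2312.04928.

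[11] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[12] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

[13] L. Grover. A fast quantum mechanical algorithm for database search. STOC, 1996.

[14] A. Ambainis, J. Kempe, A. Rivosh. Coins make quantum walks faster. SODA, 2005.

[15] A. Belovs. Quantum walks and electric networks. Preprint, 2013.

[16] F. Preparata, J. Vuillemin. The cube-connected cycles: A versatile network for parallel computation. Commun. ACM, 1981.

[17] P. Rebeschini, S. Tatikonda. Accelerated consensus via Min-Sum splitting. arXiv:1706.03807.

[18] G. Szegő. Über einen Satz von A. Markoff. Math. Z., 1925.

[19] T. Kövari, C. Pommerenke. On Faber polynomials and Faber expansions. Math. Z., 1967.

[20] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.

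[21] T. Bousch. Le poisson n'a pas d'arêtes. Ann. Inst. H. Poincaré Probab. Statist., 2000.

[22] Z. Song et al. Communication-efficient topologies for decentralized learning with O(1) consensus rate. NeurIPS, 2022.

---

Auxiliary notation is local to each appendix. Throughout, $e(x)=e^{2\pi\mathrm ix}$, and $\|x\|_{\mathbb T}$ is the distance from $x$ to the nearest integer.

## A Static Exponential Graph

### A.1 Shape of the spectrum

The matrix $(\tau+1)(I-W^{\exp})$ is normal. Its eigenvalues are $\mu(j/n)$ for $0\le j<n$, where
$$\mu(x)=\sum_{t<\tau}\big(1-e(2^tx)\big).$$
Let $\Sigma=\{\mu(j/n):0<j<n\}$. For such $j$ we have $\|j/n\|_{\mathbb T}\ge2^{-\tau}$, so $\|2^tj/n\|_{\mathbb T}\ge1/4$ for some $t<\tau$. Hence $1\le\operatorname{Re}z\le2\tau$ on $\Sigma$.

After an affine change of variable, we seek the least degree of a polynomial with $p(0)=1$ and $|p|\le1/2$ on $\Sigma$. Since $\Sigma$ is closed under conjugation, we may allow complex coefficients and take their real parts afterwards.

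Put $\kappa=\tan\varphi\in(0,1)$. Let $\Lambda$ be the closed lens bounded by two conjugate circular arcs from $0$ to $1$ that meet at interior angle $2\varphi$.

**Lemma 1.** *There are constants $c_1,C_1>0$ such that*

1. *every point of $c_1\tau\Lambda$ is within distance $C_1$ of $\Sigma$;*
2. *$|\operatorname{Im}z|\le\kappa(\operatorname{Re}z+C_1)$ for all $z\in\Sigma$.*

**Proof of part 1.** For $\ell\ge2$, the doubling orbit of $x_\ell=1/(2^\ell-1)$ consists of the points $2^{-k}/(1-2^{-\ell})$ with $1\le k\le\ell$. Over one period, the terms $1-e(\cdot)$ have absolute sum at most $2\pi$ and mean
$$\gamma_\ell=\frac{c_\star+O(2^{-\ell})}{\ell}.$$
Any $r$ consecutive terms therefore sum to $r\gamma_\ell+O(1)$, uniformly in $r$ and $\ell$. The points $1-x_\ell$ and $0$ likewise give the means $\bar\gamma_\ell$ and $0$.

Let $\mathcal H$ be the convex hull of all these means. A point $z\in\mathcal H$ is a convex combination of three of them, with weights $\theta_1,\theta_2,\theta_3$. Choose nonnegative integers $r_i=\theta_i\tau+O(1)$ with sum $\tau$. Form $x$ by concatenating the first $r_i$ binary digits of the three corresponding numbers.

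Changing digits beyond the next $k$ places changes a term of $\mu$ by at most $2\pi2^{-k}$. Thus $\mu(x)=\tau z+O(1)$. Moving $x$ to the nearest $j/n$ with $0<j<n$ changes $\mu$ by at most $2\pi2^\tau/n\le4\pi$. So every point of $\tau\mathcal H$ is within $O(1)$ of $\Sigma$.

It remains to fit a lens inside $\mathcal H$. For large $\ell$, $\operatorname{Re}\gamma_\ell$ is of order $1/\ell$ and $|\operatorname{Im}\gamma_\ell|=\kappa\operatorname{Re}\gamma_\ell+O(2^{-\ell})$. Interpolating between consecutive means shows that, for some constants $r_0,C>0$,
$$\mathcal H\supseteq\{r+\mathrm iv:\ 0\le r\le r_0,\ |v|\le\kappa r-Cr^2\}.$$
The upper arc of $c_1\Lambda$ has initial slope $\kappa$ and curvature $2\sin\varphi/c_1$. It therefore lies below $\kappa r-r^2\sin\varphi/c_1$. Hence $c_1\Lambda\subseteq\mathcal H$ for small $c_1$.

**Proof of part 2.** We use the coboundary method of [21], with an explicit calculation. Let
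$$h(x)=\sin2\pi x-\kappa(1-\cos2\pi x),\qquad V(y)=\sum_{k\ge1}h(y/2^k).$$
Then $V(2y)=h(y)+V(y)$. The definition of $\kappa$ gives $V(1)=0$, and also $V(0)=V(2)=0$.

We claim that $E(y)=V(y)-V(y+1)$ is nonnegative on $[0,1]$. Since $h(x)=\sin(2\pi x+\varphi)/\cos\varphi-\kappa$,
$$E''+\pi^2E=-\frac{2\pi^2}{\cos\varphi}\sum_{k\ge2}(1-4^{1-k})\sin\frac\pi{2^k}\,\cos\Big(\frac{\pi(2y+1)}{2^k}+\varphi\Big).$$
As $\varphi<\pi/4$, all the cosine arguments lie in $(0,\pi)$. The right side is thus increasing on $[0,1]$.

The function $Q=E'\sin\pi y-\pi E\cos\pi y$ vanishes at $0$ and $1$, and $Q'=(E''+\pi^2E)\sin\pi y$. So $Q$ first decreases and then increases, which gives $Q\le0$. It follows that $E/\sin\pi y$ is nonincreasing on $(0,1)$. Its limit at $1$ is
$$-\frac{E'(1)}\pi=1-\frac{V'(1)}{2\pi}\ge0 .$$
Here we used $2V'(2)=2\pi+V'(1)$, and $h'\le2\pi$ on $[0,1/2]$. This proves the claim.

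Consequently $h(y)\le V(2y\bmod1)-V(y)$ on $[0,1)$. Telescoping gives
$$-\operatorname{Im}\mu(x)-\kappa\operatorname{Re}\mu(x)=\sum_{t<\tau}h(2^tx)\le2\max_{[0,1]}|V| .$$
Replacing $x$ by $-x$ gives the other sign. ∎

### A.2 Proof of Proposition 1

**Lower bound.** The exterior of $\Lambda$ is mapped conformally onto the exterior of the unit disc by
$$\Phi(z)=\frac{1+\zeta}{1-\zeta},\qquad\zeta=\Big(\frac z{z-1}\Big)^\alpha .$$
When $0<\operatorname{dist}(z,\Lambda)\le1$, differentiation gives
$$|\Phi'(z)|\le C\min(|z|,|z-1|)^{\alpha-1}\le C\operatorname{dist}(z,\Lambda)^{\alpha-1}.$$
Integrating from the nearest point of $\Lambda$ gives $|\Phi(z)|\le1+C'\operatorname{dist}(z,\Lambda)^\alpha$.

Let $p$ have degree $D\ge1$, with $p(0)=1$ and $|p|\le1/2$ on $\Sigma$. Put $B=\max_{c_1\tau\Lambda}|p|\ge1$ and $\rho=c_1\tau D^{-1/\alpha}$. The maximum principle, applied to $p(c_1\tau z)/\Phi(z)^D$, gives $|p|\le e^{C'}B$ within distance $\rho$ of $c_1\tau\Lambda$. Cauchy's estimate then gives $|p'|\le2e^{C'}B/\rho$ within distance $\rho/2$.

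If $\rho\ge8e^{C'}C_1$, part 1 of Lemma 1 yields $B\le1/2+B/4$, a contradiction. Hence $D=\Omega(\tau^\alpha)$.

**Upper bound.** Let $\mathcal T$ be the triangle $|\operatorname{Im}z|\le\kappa\operatorname{Re}z\le\kappa$, and let $\Phi$ now denote its exterior conformal map. We use the following theorem [19]: the degree-$D$ Faber polynomial $F_D$ of a compact convex set satisfies $|F_D|\le2$ on the set and $|F_D-\Phi^D|\le1$ outside it.

The map $z\mapsto(-z)^\alpha$ takes the exterior of $\mathcal T$ near $0$ to a half-disc. There $\log|\Phi|$ is positive and harmonic, and it vanishes on the diameter. Hopf's lemma gives $\log|\Phi(-r)|\ge cr^\alpha$ for $0<r\le1$.

Set $s=C_1+1$ and $P(z)=F_D\big((z+C_1)/(2\tau+C_1)\big)$. By part 2 of Lemma 1, $|P|\le2$ on $\Sigma\cup\{0\}$. Some $D=O(\tau^\alpha)$ gives $|P(-s)|\ge8s$. The polynomial
$$p_0(z)=\frac s{s+z}\Big(1-\frac{P(z)}{P(-s)}\Big)$$
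then satisfies
$$\max_\Sigma\frac{|p_0|}{|p_0(0)|}\le\frac s{s+1}\cdot\frac{4s+1}{4s-1}<1 .$$
A fixed power of $p_0/p_0(0)$ is the required polynomial. ∎

## B Proof of Theorem 1

For $n<512$, use the cyclic lockstep protocol of Appendix C.2. Assume now that $n\ge512$.

### B.1 Contraction of Algorithm 1

**Lemma 2.** *Algorithm 1 applies a matrix $G$ with $G\mathbf 1=\mathbf 1$, $\mathbf 1^TG=\mathbf 1^T$ and $\|G-\frac1N\mathbf 1\mathbf 1^T\|_2\le1/16$.*

**Proof.** Step 1 annihilates every input with zero mean on each group. The orthogonal complement of these inputs has the orthogonal basis $x(y,h)=\omega^y$, where $\omega^{2^m}=1$.

On such an input, the state is always $\omega^y$ times a vector in $\mathbb C^{7K}$ indexed by $(h,c)$. The initial vector is the all-ones vector $u$.

Transport acts by the unitary $Z_\omega$ that swaps $(h,c)$ with $(h+c,-c)$ for $c\ne0$ and multiplies entry $(h,0)$ by $\omega^{-2^{t(h)}}$. Reflection is a unitary $\Gamma$. With $U=\Gamma Z_\omega$, the input is an eigenvector of $G$ with eigenvalue
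$$\beta(\omega)=\frac1{R\|u\|^2}\sum_{k<R}u^*U^ku .$$
For $\omega=1$ we have $Uu=u$, so $\beta(1)=1$.

Let $\omega\ne1$. Its order is $2^v$ with $1\le v\le m$, so $\omega^{2^{v-1}}=-1$. Choose $h_0$ with $t(h_0)=v-1$. On the torus, solve the Poisson equation
$$\sum_{c\ne0}\big(g(h)-g(h+c)\big)=\frac1K-\mathbf 1_{h=h_0},$$
which is possible because the right side sums to zero. Define
$$w(h,c)=g(h)-g(h+c)\quad(c\ne0),\qquad w(h,0)=\mathbf 1_{h=h_0}.$$
Antisymmetry and the choice of $h_0$ give $Z_\omega w=-w$. The seven entries of $w$ at each $h$ sum to $1/K$, so $\Gamma w=\frac2{7K}u-w$. Therefore
$$u=\frac{7K}2(I-U)w .$$
The sum defining $\beta$ telescopes. Since $\|u\|=\sqrt{7K}$,
$$|\beta(\omega)|\le\frac{7K}{2R\|u\|}\,\|(I-U^R)w\|\le\frac{\sqrt{7K}\,\|w\|}R .$$

It remains to bound $\|w\|$. The torus Laplacian has eigenvalues $\lambda_\xi=4\sum_{j=1}^3\sin^2(\pi\xi_j/q)$, for integers $-q/2<\xi_j\le q/2$. If $\max_j|\xi_j|=r\ge1$, then $\lambda_\xi\ge16r^2/q^2$, and there are at most $26r^2$ such $\xi$. By Parseval's identity,
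$$\|w\|^2=1+\frac2K\sum_{\xi\ne0}\frac1{\lambda_\xi}\le1+\frac2{q^3}\cdot\frac q2\cdot\frac{26q^2}{16}<3 .$$
Thus $|\beta(\omega)|\le\sqrt{21K}/R\le1/16$. We have diagonalized $G$ in an orthogonal basis, and all three claims follow. ∎

For Remark 3, apply the same argument in $\mathbb C^\tau$ with $Z_\omega=\operatorname{diag}(\omega^{-2^t})$. Take $w$ to be the coordinate vector of the hop that acts as $-1$. Then $u=\frac\tau2(I-U)w$, so $|\beta(\omega)|\le\sqrt\tau/R$ after $R-1$ rounds.

### B.2 Arbitrary network size

Extend $G$ by the identity on $[N,n)$. Let $\Pi$ average exactly on $[0,N)$ and fix the other nodes. Let $P$ average each pair $\{i-N,i\}$ with $N\le i<n$. These pairs are disjoint because $n<2N$.

Suppose $x=\Pi x$ has mean zero and equals $\eta$ on $[0,N)$. Then
$$\|x\|^2-\|Px\|^2=\tfrac12\sum_{i\ge N}(x_i-\eta)^2=\tfrac12\|x-\eta\mathbf 1\|^2\ge\tfrac12\|x\|^2 .$$
Hence $\|P\Pi-J\|_2\le2^{-1/2}$, and $\|PG-J\|_2\le2^{-1/2}+1/16<0.77$. Since $0.77^3<1/2$, the matrix $(PG)^3$ is halving.

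### B.3 Implementation with one forward link per round

We let logical node $i$ be hosted by physical node $i+\theta$, where the offset $\theta$ changes over time. Let $\mathcal L=\{0,2^0,\dots,2^{\tau-1}\}\subseteq\mathbb Z_n$.

A *move* sends one designated vector from each logical node $i$ in some set to $\pi(i)$, where $\pi$ is injective and
$$\pi(i)=i+p(i)-\nu\,\mathbf 1_{i\in\mathcal I}\pmod n,\qquad p(i),\nu\in\mathcal L .$$
The set $\mathcal I$ is arbitrary. The forward hop $p(i)$ may depend on $i$, but $\nu$ may not.

**Lemma 3.** *If each node stores at most $k$ vectors, a move takes at most $k+2$ one-peer rounds with one vector per message. It changes the offset to $\theta+\nu$.*

**Proof.** In $k$ rounds, advance every stored vector by $\nu$, except the designated vectors of the nodes in $\mathcal I$. Relative to the new offset, undesignated vectors have not moved, and the designated vector from $i$ is at $\pi(i)-p(i)$.

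In one further round, the designated vectors from $\mathcal I$ take their hops $p(i)$. The remaining designated vectors do so in a second round. In both rounds the senders are distinct, and the receivers are distinct because $\pi$ is injective. ∎

Every communication in $(PG)^3$ is a move. Write $n_j=2^mq^j$, so that $n_3=N$. Note that $N\in\mathcal L$, since either $N=2^{\tau-1}$ or $N=n\equiv0$.

| Operation | Possible displacements | $\nu$ |
|---|---|---|
| $y\mapsto y+2^{t(h)}$ | $2^{t(h)}$, $\ 2^{t(h)}-2^m$ | $2^m$ |
| $h\mapsto h+2^\ell e_j$, $\ 0\le\ell<s$ | $2^\ell n_{j-1}$, $\ 2^\ell n_{j-1}-n_j$ | $n_j$ |
| $h\mapsto h-e_j$ | $-n_{j-1}$, $\ n_j-n_{j-1}$ | $n_{j-1}$ |
| exchange for $P$ | $N$, $\ -N$ | $N$ |

Exact averaging within groups takes $3s$ moves of the second type. Indeed, on each torus coordinate, $\prod_{\ell<s}\frac12(I+S^{2^\ell})=\frac1q\sum_{k<q}S^k$. Each transport takes seven moves, and the sum in Step 3 is kept in one accumulator.

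The protocol thus uses $O(1)$ stored vectors and $O(s+R)=O(\sqrt\tau)$ rounds. On physical nodes it applies $(PG)^3$ followed by a cyclic shift. This product is still halving, so the offset need not be undone. ∎

## C Proof of Theorem 2

### C.1 Two large sets that communicate slowly

A *walk* either waits or follows one active link in each round. For disjoint sets $\mathcal A,\mathcal B$, let $X_T$ be the largest number of successive crossings between them, in alternating directions, made by a walk of $T$ rounds.

**Lemma 4.** *Let $\tau\ge12$, and fix $T$ and a schedule. There are disjoint deterministic sets with $|\mathcal A|,|\mathcal B|\ge n/49$ such that $X_T=O(T/\sqrt\tau)$. For a lockstep schedule, possibly random, they can be chosen so that $\mathbb EX_T=O(T/\tau)$.*

**Proof.** *Step 1: frequencies.* Let $r=\lfloor(\tau-4)/8\rfloor$. For $t\in\{4,8,\dots,8r\}$, choose an integer $j_t$ with
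$$j_t/n=2^{-t}+\eta_t,\qquad|\eta_t|\le\frac1{2n}.$$
Sort these $2r$ indices by $\eta_t$, and divide the sorted list into consecutive pairs. To a pair $t<t'$ assign the frequency $\xi=(j_t-j_{t'})/n$.

The differences $|\eta_t-\eta_{t'}|$ sum to at most $1/n$ over all pairs. So the frequencies $\xi_1,\dots,\xi_r$ satisfy
$$\sum_{l=1}^r\|2^s\xi_l\|_{\mathbb T}\le\sum_{t>s}2^{s-t}+\frac{2^s}n\le2\qquad(0\le s<\tau).\tag{1}$$
The frequency of a pair $t<t'$ lies in $[\frac{13}{16}2^{-t},\frac982^{-t}]$. After reordering, $\xi_1<1/8$ and $\xi_l>11\xi_{l+1}>0$. Hence no nontrivial integer combination $\sum_lk_l\xi_l$ with $\sum_l|k_l|\le4$ is an integer.

*Step 2: sets.* For a nonempty $Q\subseteq\{1,\dots,r\}$, put
$$Y(i)=\sum_{l\in Q}\cos2\pi\xi_li,\qquad v=\sqrt{|Q|/2}.$$
Let $i$ be uniform on $\mathbb Z_n$. By Step 1, the first four moments of $Y$ equal those obtained with independent uniform phases. Thus $\mathbb EY=0$, $\mathbb EY^2=v^2$ and $\mathbb EY^4\le3v^4$.

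Hölder's inequality gives $\mathbb E|Y|\ge v/\sqrt3$. By Cauchy–Schwarz,
$$\frac{2v}7<\frac v{2\sqrt3}\le\mathbb E\max(Y,0)\le\frac v7+v\,\mathbb P(Y\ge v/7)^{1/2}.$$
The same holds for $-Y$. Therefore $\mathcal A=\{Y\ge v/7\}$ and $\mathcal B=\{Y\le-v/7\}$ each have at least $n/49$ nodes.

*Step 3: crossings.* A crossing changes $Y$ by at least $2v/7$. A hop of length $2^s$ changes it by at most $2\pi\sum_{l\in Q}\|2^s\xi_l\|_{\mathbb T}$.

For $Q=\{1,\dots,r\}$, inequality (1) gives $X_T\le14\pi T/v=O(T/\sqrt\tau)$.

For a lockstep schedule, sum (1) over the rounds. Some $l$ satisfies $\mathbb E\sum_{k<T}\|2^{t_k}\xi_l\|_{\mathbb T}\le2T/r$. Taking $Q=\{l\}$ gives $\mathbb EX_T=O(T/\tau)$. ∎

### C.2 Halving time

The lower bounds are trivial for $\tau<12$. Otherwise, suppose a halving matrix $M$ is applied in $D$ rounds. Repeat the protocol six times, and take $\mathcal A,\mathcal B$ from Lemma 4 with $T=6D$. Then
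$$\mathbf 1_{\mathcal B}^TM^6\mathbf 1_{\mathcal A}\ge\frac{|\mathcal A||\mathcal B|}n-\frac{\sqrt{|\mathcal A||\mathcal B|}}{64}>0 .$$
Some output in $\mathcal B$ thus depends on an input in $\mathcal A$, so $X_{6D}\ge1$. Both lower bounds follow.

For the lockstep upper bound, one cycle of averaging with weights $1/2$ applies $2^{-\tau}\sum_{k<2^\tau}S^k$. For $0<j<n$, its eigenvalue at frequency $j/n$ has modulus at most
$$\frac1{2^\tau|\sin(\pi j/n)|}\le\frac n{2^{\tau+1}}\le\frac12 .\qquad∎$$

## D Training Complexity

### D.1 Proof of Theorem 3

**The chain function.** We use the function of [11], in the form stated in [12, Lemma 2]. With $x_0\equiv1$, let
$$F(x)=\sum_{j=1}^dh(x_{j-1},x_j),\qquad h(u,v)=\Psi(-u)\Phi(-v)-\Psi(u)\Phi(v).$$
Here $\Phi(v)=\sqrt e\int_{-\infty}^ve^{-t^2/2}dt$. The function $\Psi(u)$ equals $\exp(1-(2u-1)^{-2})$ for $u>1/2$ and $0$ otherwise. The cited lemma states that:

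- $F$ is $152$-smooth;
- $F(0)-\inf F\le12d$;
- $\|\nabla F(x)\|>1$ whenever $x_d=0$.

The formulas also show that $h$ and its first two derivatives are bounded, and that $h(u,v)=0$ for $|u|\le1/2$.

**Local functions.** Fix a smooth cutoff $\chi$ that equals $1$ near $0$ and vanishes on $[1/16,\infty)$. Put
$$H_j(x)=\chi\Big(\sum_{k\ge j}x_k^2\Big)\big(h(x_{j-1},x_j)-h(x_{j-1},0)\big).$$
The gradient and Hessian of $H_j$ have norms bounded by absolute constants. On the support of $H_j$ we have $|x_{j-1}|\ge1/2$ and $|x_k|\le1/4$ for all $k\ge j$. The supports are therefore pairwise disjoint.

Take $\mathcal A,\mathcal B$ from Lemma 4. Let $\theta_{ij}=\frac n{|\mathcal A|}\mathbf 1_{i\in\mathcal A}$ for odd $j$, and $\theta_{ij}=\frac n{|\mathcal B|}\mathbf 1_{i\in\mathcal B}$ for even $j$. Define
$$G_i=F+\sum_j(\theta_{ij}-1)H_j .$$
The average of the $G_i$ is $F$. Since $\theta_{ij}\le49$ and the supports are disjoint, there is a constant $\ell$ such that every $G_i$ is $\ell$-smooth and $\|\nabla G_i-\nabla F\|\le\ell$ everywhere.

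Now set
$$\lambda=\frac{2\ell\epsilon}L,\qquad f_i(x)=\frac{L\lambda^2}\ell G_i(x/\lambda),\qquad d=\Big\lfloor\frac{L\Delta}{48\ell\epsilon^2}\Big\rfloor .$$
For large $C$, we have $d\ge2$ and $b\ge2\ell\epsilon$, so A.1–A.3 hold. Moreover $\|\nabla f(x)\|>2\epsilon$ whenever $x_d=0$.

**Progress requires crossings.** Suppose $x_k=0$ for all $k\ge j$. Then:

- the terms of $F$ and the functions $H_l$ with index $l>j$ vanish near $x$;
- for $l<j\le k$, the derivative $\partial_kH_l(x)$ contains the factor $x_k=0$;
- the cutoff in $H_j$ equals $1$ near $x$.

It follows that $\partial_kG_i(x)=0$ for $k>j$, and $\partial_jG_i(x)=\theta_{ij}\,\partial_jF(x)$.

So a gradient evaluation raises the largest coordinate index known to a node by at most one. It can raise this index to an odd value only in $\mathcal A$, and to an even value only in $\mathcal B$. By induction over evaluations and messages, a node that knows coordinate $j$ is the endpoint of a walk with $j$ alternating visits to $\mathcal A,\mathcal B,\mathcal A,\dots$. In particular, $\hat x_d\ne0$ requires $X_T\ge d-1$.

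For small $c$, Lemma 4 gives $\mathbb EX_T\le(d-1)/2$ in both cases of the theorem. By Markov's inequality, $\hat x_d=0$ with probability at least $1/2$. Hence $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$. ∎

### D.2 Proof of Proposition 2

**Algorithm.** Use minibatches of size $B=D+\lceil\sigma^2/(n\epsilon^2)\rceil$, and put $s=\sigma/\sqrt B$. Let $M$ and $M_0$ be the least positive powers of the halving matrix that satisfy
$$\|M-J\|_2\le\delta:=\frac\epsilon{10(\epsilon+s)},\qquad\|M_0-J\|_2\le\frac\epsilon{\epsilon+b+s}.$$
Let $\mathbf g^k$ stack the minibatch gradients at the local iterates $\mathbf x^k$. Start from $\mathbf x^0=0$ and $\mathbf y^0=M_0\mathbf g^0$, and run
$$\mathbf x^{k+1}=M\big(\mathbf x^k-\mathbf y^k/L\big),\qquad\mathbf y^{k+1}=M\big(\mathbf y^k+\mathbf g^{k+1}-\mathbf g^k\big)$$
for $K=\lceil L\Delta/\epsilon^2\rceil$ iterations. The node averages satisfy $\bar y^k=\bar g^k$ and $\bar x^{k+1}=\bar x^k-\bar g^k/L$.

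For a stacked vector, write $\|\mathbf z\|_*^2=\frac1n\sum_i\mathbb E\|z_i\|^2$. Define
$$e_k=L\|(I-J)\mathbf x^k\|_*,\qquad d_k=\|(I-J)\mathbf y^k\|_*,\qquad v_k=e_k+d_k,\qquad a_k^2=\mathbb E\|\nabla f(\bar x^k)\|^2 .$$

**Descent.** The conditional mean of $\bar g^k$ differs from $\nabla f(\bar x^k)$ by at most $e_k$ in root mean square. Its conditional variance is at most $s^2/n\le\epsilon^2$. Smoothness gives
$$\mathbb Ef(\bar x^{k+1})\le\mathbb Ef(\bar x^k)+\frac{e_k^2-a_k^2+\epsilon^2}{2L}.$$
Summing over $k$,
$$\sum_{k<K}a_k^2\le2L\Delta+\sum_{k<K}v_k^2+K\epsilon^2 .\tag{2}$$

**Consensus.** We have $e_{k+1}\le\delta v_k$ and $(\mathbb E\|\bar g^k\|^2)^{1/2}\le a_k+e_k+s$. Smoothness then gives
$$\|\mathbf g^{k+1}-\mathbf g^k\|_*\le e_{k+1}+2e_k+a_k+3s .$$
Therefore $d_{k+1}\le\delta(3v_k+a_k+3s)$, and so $v_{k+1}\le\delta(4v_k+a_k+3s)$. Since $\delta\le1/10$ and $\delta s\le\epsilon/10$,
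$$v_{k+1}^2\le\tfrac12v_k^2+0.03\,a_k^2+0.27\,\epsilon^2 .$$
Assumption A.3 and the choice of $M_0$ give $v_0\le\epsilon$. Hence
$$\sum_{k<K}v_k^2\le2\epsilon^2+0.06\sum_{k<K}a_k^2+0.54K\epsilon^2 .$$

**Rate.** Substituting into (2) gives $\frac1K\sum_{k<K}a_k^2\le6\epsilon^2$. Let $\hat x=\bar x^k$ for a uniformly random $k<K$, and replace $\epsilon$ by $\epsilon/\sqrt6$.

Each iteration takes $O(B+D\log(2+s/\epsilon))$ rounds. Initialization takes $O(B+D\log(2+(b+s)/\epsilon))$ rounds. Since $s^2\le\sigma^2/D$, the stated bound follows. ∎
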